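# Exploring the Limit of Node Pruning Under Unknown Low-rank Weights in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The training nodes of a graph neural network can be pruned by keeping the bottleneck distance from the test nodes to the reserved nodes small. Wang et al. measure this distance on the $f$-dimensional propagated features $H$, although the model acts through $HW$, and they treat the unknown weights $W$ as a scaling factor. We determine, to leading order in high dimension, how much can be gained by taking $W$ into account. For features of norm at most one, we ask for one subset whose bottleneck distance is within $\varepsilon$ of that of the whole training set under every $W$ of norm at most one and rank at most $r$. Their algorithm can need $(6\varepsilon)^{-f}$ nodes. For fixed $r$, as $f\to\infty$ and $\log(1/\varepsilon)/\log f\to\infty$, we prove that the optimal worst-case budget is
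$$\varepsilon^{-(1-2^{-r}+o(1))f}.$$
An explicit example gives the lower bound, and a greedy ranking, which is not claimed to be efficient, attains it. The analysis rests on a new lower bound for incidences. In the same regime, it also determines the leading order of the minimal distance problem for points and flats of codimension $r$.

## 1 INTRODUCTION

Data pruning is attractive because a well-chosen subset may obey a better scaling law than a random one [2]. For node classification, Wang et al. [1] rank training nodes by a greedy max-min rule. They bound the bottleneck distance of the resulting subsets and use it as the measure of hardness in their generalization analysis. For bounded features in dimension $f$, their guarantee approaches the value of the whole training set at rate $k^{-1/f}$, where $k$ is the number of reserved nodes.

However, a model such as SGC [4] sees only $HW$, and its predictions depend on fewer linear functionals than there are classes. Section 5.3.2 of [1] sets $W$ aside, because it can enlarge distances only by its norm. This appears wasteful: if a rank-$r$ matrix $W$ were known, the rate would be $k^{-1/r}$. Yet $W$ is learned after pruning, so it is natural to require one subset to serve every candidate. This leads to three research questions:

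(1) Does ignoring the rank of $W$ actually cost the algorithm of [1] a budget of order $\varepsilon^{-f}$?

(2) What budget must every pruning method pay?

(3) Can a single ranking list meet that budget?

We first answer (1) and (2) by examples. The second example spends one functional on each of $r$ nested paraboloids, and forces about $\varepsilon^{-(1-2^{-r})f}$ nodes.

Our main contribution is to prove that no example is essentially worse, provided that $r$ is fixed, $f$ is large, and $\varepsilon$ is below a sufficiently large inverse power of $f$. This answers (3). In that regime, the worst-case scaling exponent $1/f$ can be multiplied by
$$\frac{2^r}{2^r-1}+o(1),$$
and by no more. For SGC with two, three and four classes, the limiting factors are $2$, $4/3$ and $8/7$. Thus the simplification in [1] loses something at every fixed rank, but the loss is exponentially small in the number of classes.

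## 2 BACKGROUND AND RELATED WORKS

**Node classification.** We follow the notation of [1]. The training and test nodes are $\mathcal V^{(\mathrm{tr})}$ and $\mathcal V^{(\mathrm{ts})}$, and node $i$ is represented by row $H_i$ of $H=(\tilde D^{-1}\tilde A)^dX$. We assume $\|H_i\|\le1$. Norms are Euclidean for vectors and spectral for matrices. For measuring distances, a matrix of rank at most $r$ can be replaced by one with $r$ columns. Adding a constant to all logits changes no prediction, so SGC corresponds to $r=|\mathcal Y|-1$.

**Data pruning.** The rule of [1] adapts the farthest-point algorithm of Gonzalez [3]. Other summaries also handle all projections at once. Geometric kernels [5] preserve the extremes of each one-dimensional projection, and max-sliced Wasserstein approximations [6] preserve projected distributions in an average sense. The bottleneck distance must also preserve isolated points in the interior of a projection.

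**Minimal distance problem.** How many points of the unit ball can each be given a flat of codimension $r$ that passes through it and stays $\varepsilon$ away from all the others? Packing gives $O(\varepsilon^{-f})$. Cohen, Pohoata and Zakharov [7] proved the bound $\varepsilon^{-3/2-o(1)}$ for lines in the plane, and Pohoata [8] showed that it is sharp. Maldague, Wang and Zakharov [9] obtained exponent $3-\gamma$, for some $\gamma>0$, for lines in space. Slicing turns these into exponents $f-1/2$ for $r=1$ and $f-\gamma$ for $r=2$. We know of no published power saving for $r\ge3$, or of one growing with $f$ for $r=2$. We obtain the optimal saving $(2^{-r}+o(1))f$ for each fixed $r$. This does not cover lines in dimension at least four, a case listed as open in [10].

**Borrowed ideas.** Our example iterates the tangent-parabola identity used in [8, 10]. Comparing incidences across scales is the high-low method of Roth [11] and of Guth, Solomon and Wang [12]. From [7] we take zooming into position-direction boxes, recording their sizes by a Lipschitz function, and finding coarse incidences where direction is nearly independent of position. We also use the rising-sun argument and the uncrossing technique of submodular optimization.

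## 3 OBSERVATION OF A BARRIER

For a nonempty $\mathcal S\subseteq\mathcal V^{(\mathrm{tr})}$, let
$$\Delta_W(\mathcal S):=\max_{i\in\mathcal V^{(\mathrm{ts})}}\min_{j\in\mathcal S}\|(H_j-H_i)W\|.$$

**Definition 3.1** (Sufficient subset). $\mathcal S$ is *$(r,\varepsilon)$-sufficient* if $\Delta_W(\mathcal S)\le\Delta_W(\mathcal V^{(\mathrm{tr})})+\varepsilon$ for all $W\in\mathbb R^{f\times r}$ with $\|W\|\le1$.

The first research question has a positive answer already in rank one.

**Proposition 1.** *For $0<\varepsilon\le1/10$, there is an instance with at least $(6\varepsilon)^{-f}$ training nodes on which no proper prefix of the list produced by Algorithm 1 of [1] is $(1,\varepsilon)$-sufficient.*

The next result applies to every method.

**Proposition 2.** *Let $f>r\ge1$ and $0<16\sqrt r\,\varepsilon\le2^{-2^r}$. There is an instance with at least*
$$(8\sqrt f)^{-rf}\,(16\sqrt r\,\varepsilon)^{-(1-2^{-r})(f-r)}$$
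*training nodes in which no proper subset is $(r,\varepsilon)$-sufficient.*

Both proofs are in Appendix A.1.

**Remark 1.** A tangent to a paraboloid, read with precision $\varepsilon$, reduces the uncertainty about a point from $\rho$ to $\sqrt{\varepsilon\rho}$. Starting from $\rho=1$, the $r$ functionals therefore resolve distance $\varepsilon^{1-2^{-r}}$.

## 4 WEIGHT-ROBUST NODE PRUNING

### 4.1 Modelling

The *regret* of a test node $u$ under $W$ is
$$\operatorname{reg}(\mathcal S;u,W):=\min_{j\in\mathcal S}\|(H_j-H_u)W\|-\min_{j\in\mathcal V^{(\mathrm{tr})}}\|(H_j-H_u)W\|.$$
It cannot increase as $\mathcal S$ grows. If all regrets are at most $\varepsilon$, then $\mathcal S$ is $(r,\varepsilon)$-sufficient. Repeatedly removing a large regret produces the following object.

**Definition 4.1** (Isolated sequence). Let $x_i\in\mathbb R^f$ be row vectors and $W_i\in\mathbb R^{f\times r}$ be matrices, all of norm at most one. The sequence $(x_i,W_i)_{i\le n}$ is *$\varepsilon$-isolated* if $\|(x_j-x_i)W_i\|>\varepsilon$ whenever $j<i$.

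### 4.2 Greedy Problem Solving

We let the max-min rule choose the weights together with the reference test node.

**Algorithm 1:** Greedy selection over test nodes and weights.

1. Start the list $\mathcal S$ with any training node.
2. Choose $u\in\mathcal V^{(\mathrm{ts})}$ and $W\in\mathbb R^{f\times r}$, $\|W\|\le1$, maximizing $\operatorname{reg}(\mathcal S;u,W)$.
3. If the maximum is zero, append the remaining training nodes and stop. Otherwise, append a training node $v$ minimizing $\|(H_v-H_u)W\|$ and return to Step 2.

The list depends on neither the labels nor $\varepsilon$. Step 2 is a nonconvex problem, and we make no claim about its running time.

### 4.3 Results and Analysis

**Theorem 3.** *For every $r\ge1$ and $\zeta>0$, there is a constant $C$ such that, if $f\ge C$ and $0<\varepsilon\le f^{-C}$, every $\varepsilon$-isolated sequence has length at most $\varepsilon^{-(1-2^{-r}+\zeta)f}$.*

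The proof occupies Appendices A.2–A.5. We zoom into the most crowded part of a sequence that is too long. Fourier analysis shows that its lack of incidences at fine resolution forces a shortage at coarse resolution too. The main difficulty is to exclude that shortage. For $r\ge2$, we cannot ensure that the whole matrix is nearly independent of the position in a box where the Fourier estimate also holds. We instead find a box where *some* columns have this independence, and where conditioning on them preserves non-concentration. This allows an induction on the rank.

We can now state the scaling law.

**Theorem 4.** *For every $r\ge1$ and $\zeta>0$, there is a constant $C$ such that the following hold whenever $f\ge C$ and $0<\varepsilon\le f^{-C}$.*

*(a) On some instance, every $(r,\varepsilon)$-sufficient subset has at least $\varepsilon^{-(1-2^{-r}-\zeta)f}$ nodes.*

*(b) On every instance, every prefix of the list of Algorithm 1 with at least $\varepsilon^{-(1-2^{-r}+\zeta)f}$ nodes is $(r,\varepsilon)$-sufficient.*

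PROOF. Part (a) follows from Proposition 2. For (b), suppose the prefix of length $k$ is not sufficient. Then each of the first $k$ executions of Step 2 finds a regret above $\varepsilon$. For the node $v$ then appended and every earlier node $j$,
$$\|(H_j-H_v)W\|\ge\|(H_j-H_u)W\|-\|(H_v-H_u)W\|>\varepsilon.$$
This gives an isolated sequence of length $k+1$, to which Theorem 3 applies. □

**Remark 2.** In the same range, the same two bounds hold for the minimal distance problem in codimension $r$. For the upper bound, let the columns of $W_i$ be an orthonormal basis normal to the $i$-th flat. For the lower bound, use the flats $\{x:(x-x_i)W_i=0\}$ given by the points and matrices in the proof of Proposition 2.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

For fixed rank, large dimension and fine accuracy, accounting for the unknown weights improves the bottleneck scaling exponent of [1] by exactly the limiting factor $2^r/(2^r-1)$. This is a worst-case statement about the hardness term. It does not bound the max-flow term of [1], and it does not predict the error on a particular benchmark. The constant $C$ comes from compactness and is not explicit. Making it explicit, and finding the exact exponent in each fixed dimension for $r\ge2$, are natural next steps.

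## A FULL THEORETICAL ANALYSIS

### A.1 Analysis of the two examples

Any finite subset of the unit ball gives an instance. For each point, take an edge joining a training node and a test node, and give both nodes that point as feature. Then $H=X$ at every depth, and $\Delta_W(\mathcal V^{(\mathrm{tr})})=0$ for all $W$.

PROOF OF PROPOSITION 1. Take a maximal $3\varepsilon$-separated subset of the ball of radius $1/2$. It has at least $(6\varepsilon)^{-f}$ points. Add $e_1$ and $(1-2\varepsilon)e_1$.

Each iteration of the algorithm of [1] selects the twin of a farthest test node, so no restart occurs. Once one of the two added points is selected, the other is at distance $2\varepsilon$ from the selection, and is therefore ranked last. Under $W=e_1^{\mathsf T}$, it is at least $2\varepsilon$ from every other point. □

PROOF OF PROPOSITION 2. Put $s=f-r$, $\varepsilon_0=16\sqrt r\,\varepsilon$ and $\rho_l=\varepsilon_0^{1-2^{-l}}$. Then $\rho_0=1$, and for $1\le l\le r$ we have $\rho_l\le\rho_{l-1}/2$ and $\rho_l^2=\varepsilon_0\rho_{l-1}$.

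Choose digits $v_l\in\rho_l\mathbb Z^s$ with $\|v_l\|\le\rho_{l-1}/8$. There are at least
$$\prod_{l=1}^r\Big(\frac{\rho_{l-1}}{8\sqrt s\,\rho_l}\Big)^s=(8\sqrt s)^{-rs}\rho_r^{-s}$$
choices. The tails $t_l=\sum_{i>l}v_i$ satisfy $\|t_l\|\le\rho_l/4$. Assign to each choice the point $(x,y)\in\mathbb R^s\times\mathbb R^r$ with
$$x=t_0,\qquad y_l=\frac{\|v_l\|^2/2+v_l\cdot t_l}{\rho_{l-1}}.$$
It lies in the unit ball, since $\|x\|\le1/4$ and $|y_l|\le\rho_{l-1}/16$. Assign to it the matrix $W$ with columns $(-v_l/\rho_{l-1},e_l)/(2\sqrt r)$, which has rank $r$ and norm at most one.

Let another choice first differ at digit $l$. Then $x'-x=v_l'-v_l+t_l'-t_l$, and so
$$\rho_{l-1}(y_l'-y_l)-v_l\cdot(x'-x)=\tfrac12\|v_l'-v_l\|^2+(v_l'-v_l)\cdot t_l'\ge\rho_l^2/4.$$
Under $W$, the two points are therefore at least $\varepsilon_0/(8\sqrt r)=2\varepsilon$ apart. Hence no point can be omitted. □

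### A.2 Settings for the upper bound

Constants in $O(\cdot)$ may depend on $r$ and on other fixed parameters.

**Families.** A *configuration* of rank $r$ is an ordered list of $n$ pairs $(x_i,W_i)\in\mathbb R^f\times\mathbb R^{f\times r}$ with norms at most one. Repetitions are allowed, and subsets inherit the order. Put $z_{ij}=(x_j-x_i)W_i$. Let $\nu$ be the measure placing mass $n^{-2}$ at $z_{ij}$ for each $j\le i$, and write
$$I(\rho)=\nu\{z:\|z\|\le\rho\}.$$

A *family* is a sequence of configurations of fixed rank, each with a scale $\delta\in(0,1)$, such that
$$f\to\infty,\qquad f+\log n=\delta^{-o(1)}.$$
Set $q=\delta^{-f}$. We write $A\lessapprox B$ if $A\le q^{o(1)}B$, uniformly in the running variables. This notation absorbs $f^{O(f)}$, $\delta^{-O(\sqrt f)}$ and $\log n$. Replacing $\delta$ by a fixed positive power of itself does not change its meaning. A subset is *dense* if its size is $\gtrapprox n$.

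We also use a *diagonal choice*. Suppose the $p$-th of a sequence of families satisfies certain estimates up to an extra factor $q^{\tau_p}$, where $\tau_p\to0$. Taking a sufficiently late term of each gives one family that satisfies them in the sense of $\lessapprox$. Convergent exponents in the estimates may be replaced by their limits.

**Boxes.** A *shape* is an $r\times r$ matrix $M$ whose singular values are all at least one. For $0<\rho\le1$, a *$(\rho,M)$-box* is a set
$$\{i:\|x_i-x_0\|\le\rho,\ \|(W_i-W_0)M\|\le1\},$$
with an arbitrary center $(x_0,W_0)$. Its *type* $(a,b)$ is given by $\rho=\delta^a$ and $|\det M|=\delta^{-b}$. Let $\mu(a,b)$ be the largest fraction of indices in a box of that type. It is nonincreasing in both variables, since increasing $\rho$ or reducing the singular values of $M$ enlarges a box.

The usual volume argument gives two covering facts. If $(\rho',M')$ has type $(a',b')$, a $(\rho,M)$-box is covered by $\lessapprox q^{a'+b'}$ boxes with parameters $(\rho\rho',MM')$. Also, a box whose two bounds are multiplied by a constant is covered by $\lessapprox1$ boxes with the original parameters.

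**Zooming.** Let $Y$ be a nonempty subset of a $(\rho,M)$-box, and take a tolerance $\gamma\ge\delta^{O(1)}$. The vectors $x_iW_0$ lie in a ball of radius two in $\mathbb R^r$. So $Y$ has a dense subset on which $\|(x_j-x_i)W_0\|\le\gamma/4$. The *zoomed* configuration on this subset is
$$\tilde x_i=(x_i-x_0)/\rho,\qquad\tilde W_i=(W_i-W_0)M.$$
Each of its $(\rho',M')$-boxes lies in a $(\rho\rho',MM')$-box of the original, and
$$\|z_{ij}\|\le\gamma/4+\rho\|\tilde z_{ij}M^{-1}\|\le\gamma/4+\|\tilde z_{ij}\|.\tag{1}$$

**Lemma 5** (Regularization). *Every family has a dense subset that is regular in the following sense. Uniformly for $(a,b)\in[0,1]^2$, it is covered by $\lessapprox1/\mu(a,b)$ boxes of type $(a,b)$ with a common shape, where $\mu$ refers to the subset.*

PROOF. Process the $O(\sqrt f)$ points of the grid of mesh $1/\lceil f^{1/4}\rceil$ in turn. At $(a,b)$, split the current set into groups by repeatedly removing its largest intersection with a box of that type. The shapes used have norm at most $1/\delta$. Classify the groups by their dyadic size, and by their shape up to distance one. There are $\delta^{-O(1)}$ classes, and we keep the one containing the most indices.

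It consists of $N$ groups with sizes in some $[m,2m)$, so $Nm\le n$. By the greedy choice, no box of type $(a,b)$ contains $2m$ kept indices. Shapes with $\|M-M'\|\le1$ satisfy $\|WM'\|\le2\|WM\|$ for every $W$. Thus $\lessapprox N$ boxes with one shape cover the kept indices.

Both properties survive the later steps. The final subset has relative size $\delta^{O(\sqrt f)}$, so it is dense and $\mu(a,b)\lessapprox1/N$. For a point off the grid, subdivide the cover at the nearest grid point below it. □

**Concentration at a frequency.** For a column vector $\lambda\in\mathbb R^r$ with $\|\lambda\|=\delta^{-t}\ge1$, let $\mu_x(\lambda)$ be the largest fraction of the $x_i$ in a ball of radius $1/\|\lambda\|$. Let $\mu_W(\lambda)$ be the largest fraction of the $W_i\lambda$ in a unit ball. Put $\pi(\lambda)=\mu_x(\lambda)\mu_W(\lambda)$.

Let $M_\lambda$ stretch the direction of $\lambda$ by $\|\lambda\|$ and fix its orthogonal complement. On a set counted by $\mu_W$, we have $\|(W_i-W_j)M_\lambda\|\le4$. Since $\mu_x(\lambda)=\mu(t,0)$, for $t\le1$ we get
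$$\pi(\lambda)\lessapprox\mu(t,0)\mu(0,t),\qquad\text{and}\qquad\pi(\lambda)\lessapprox\mu(t,t)\ \text{ for a regular family}.\tag{2}$$
For the second bound, intersect that set with each of the $\lessapprox1/\mu(t,0)$ covering boxes of type $(t,0)$.

All upper bounds on $\mu$, $\pi$ and $\nu$ in the sense of $\lessapprox$ pass to dense subsets.

### A.3 Analysis across scales

Write $e(u)=\exp(2\pi\mathrm iu)$. We use the double large sieve [13, Lemma 2.4] in the following form. If $x_j,w_i\in\mathbb R^f$ satisfy $\|x_j\|_\infty\le1$ and $\|w_i\|_\infty\le R$, then for all complex $a_j,b_i$,
$$\Big|\sum_{i,j}a_jb_i\,e(x_j\cdot w_i)\Big|^2\le C_0^f(1+R)^f\sum_{\|x_j-x_{j'}\|_\infty\le\frac1{2R}}|a_ja_{j'}|\sum_{\|w_i-w_{i'}\|_\infty\le\frac12}|b_ib_{i'}|,$$
where $C_0$ is an absolute constant.

**Lemma 6** (Propagation). *Fix $0<\eta\le1$. Along a family, let $K\ge1$ and let $\Lambda$ be diagonal with entries in $[1,1/\delta]$. Suppose that*

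*(i) $\nu\{\|z\Lambda\|\le1/2\}\lessapprox q^{-\eta}$;*

*(ii) $\pi(\lambda)\lessapprox K\|\lambda\|^{-(1+2\eta)f}$ whenever $\|\lambda\|\ge1$ and $\|\Lambda^{-1}\lambda\|\le1$.*

*Then $I(\delta^\theta)\lessapprox Kq^{-\eta\theta}$ uniformly for $\theta\in[0,1]$.*

PROOF. Let $R=\|\lambda\|\ge1$, and consider the matrix $A=(e(z_{ij}\lambda))_{i,j}$. Apply the sieve with $w_i=W_i\lambda$, absorbing $e(-x_iW_i\lambda)$ into $b_i$. Each cube appearing in the sieve is covered by $f^{O(f)}$ Euclidean balls of the same radius. Hence $\|A\|^2\lessapprox R^f\pi(\lambda)n^2$.

Repeated halving splits $\{j\le i\}$ into $1+\lceil\log_2n\rceil$ layers. Each layer is a union of rectangles with disjoint rows and disjoint columns, so the sum of its entries has modulus at most $n\|A\|$. Therefore $\hat\nu(\lambda)=\int e(z\lambda)\,d\nu(z)$ satisfies
$$|\hat\nu(\lambda)|^2\lessapprox\|\lambda\|^f\pi(\lambda).\tag{3}$$

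Let $N=\lceil\log q\rceil$. Let $\xi\in\mathbb R^r$ have independent coordinates, each a sum of $2N$ independent uniform variables on $[-2\sqrt r,2\sqrt r]$. Then $\|\xi\|\le R_0:=4Nr=\delta^{-o(1)}$. Define
$$\phi(z)=\mathbb E\,e(z\Lambda\xi)=\prod_l\operatorname{sinc}^{2N}\big(4\pi\sqrt r\,(z\Lambda)_l\big),$$
where $\operatorname{sinc}u=(\sin u)/u$. We have $0\le\phi\le1$. Moreover, $\phi(z)\le1/q$ if $\|z\Lambda\|\ge1/4$, and eventually $\phi(z)\ge1/2$ if $\|z\|\le\delta^2$. Put
$$g(z)=\int\phi(z'-z)\,d\nu(z')=\mathbb E\big[\hat\nu(\Lambda\xi)\,e(-z\Lambda\xi)\big].$$
By (i), $g(z)\lessapprox q^{-\eta}$ for $\|z\|\le\delta/4$.

Let $m=\lfloor\eta f\rfloor$ and $\lambda=\Lambda\xi$. We claim that $\|\lambda\|^m|\hat\nu(\lambda)|\lessapprox K$. This is trivial if $\|\lambda\|\le R_0$. Otherwise (ii) applies to $\lambda/R_0$, and the claim follows from (3) and $\pi(\lambda)\le\pi(\lambda/R_0)$. Thus the $m$-th derivative of $g$ in every unit direction is $\lessapprox K$.

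On any ray from the origin, interpolate $g$ at the distances $j\delta/(4m)$, $0\le j<m$. Lagrange's formula with remainder gives, for $\|z\|\le\delta^\theta$,
$$g(z)\lessapprox m(4m\delta^{\theta-1})^mq^{-\eta}+K\delta^{\theta m}\lessapprox Kq^{-\eta\theta}.$$
Finally, the ball of radius $\delta^\theta$ is covered by $\delta^{-O(1)}$ balls of radius $\delta^2$ centered in it. The ball centered at $z$ has $\nu$-mass at most $2g(z)$. □

### A.4 Analysis of spread families

Call a family *$(\alpha,\beta)$-spread* if $\mu(a,b)\lessapprox q^{-\alpha a-\beta b}$ on $[0,1]^2$. The next theorem is a counterpart, for any fixed rank and growing dimension, of the planar Theorem 1.9 in [7].

**Theorem 7.** *If $\alpha+\beta>1$, every $(\alpha,\beta)$-spread family satisfies $I(\delta)\gtrapprox1$.*

PROOF. We use induction on the rank. In rank zero, $I(\delta)\ge1/2$ without any hypothesis. Let $r\ge1$, and suppose the theorem fails in rank $r$. The covering facts force $\alpha,\beta\le1$. Along a subsequence, $I(\delta)\le q^{-\eta}$ for a fixed $\eta>0$, which we decrease until $\alpha+\beta\ge1+4\eta$.

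Let $\mathcal C\subseteq[0,1]^2$ consist of the pairs for which some rank-$r$ family is spread with those exponents and has $I(\delta)\lessapprox q^{-\eta}$. A diagonal choice shows that $\mathcal C$ is compact. Replace $(\alpha,\beta)$ by the point of $\mathcal C$ that maximizes $\alpha+\beta$ and, subject to this, $\alpha$. Put
$$u_\vartheta=(1+\vartheta,1-\vartheta),\qquad\chi(\vartheta)=\max_{c\in\mathcal C}\langle c-(\alpha,\beta),u_\vartheta\rangle.$$
Then
$$\chi(0)=0,\qquad0\le\chi(\vartheta)=o(\vartheta)\quad\text{as }\vartheta\downarrow0.\tag{4}$$
Indeed, a maximizer $c$ gives $\chi(\vartheta)\le\vartheta(c_1-c_2-\alpha+\beta)$. Any limit of such maximizers has coordinate sum $\alpha+\beta$, and hence $c_1-c_2\le\alpha-\beta$.

Take a family witnessing $(\alpha,\beta)\in\mathcal C$, and make it regular by Lemma 5. By the covering facts, along a subsequence $\log_q(1/\mu)$ converges uniformly on $[0,1]^2$. Its limit $V$ is nondecreasing and 1-Lipschitz in each variable, with $V(0,0)=0$. Write
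$$\ell(a,b)=\alpha a+\beta b,\qquad U=V-\ell\ge0.$$
The function $U$ is also 1-Lipschitz in each variable.

By (2) and Lemma 6 with $\Lambda=\delta^{-1}\mathrm{Id}$, we have $I(\delta^{1/4})\lessapprox q^{-\eta/4}$. Hence, by (1), zooming with tolerance $\delta^{1/4}$ into a set of size $\gtrapprox q^{-c}n$ gives a family with
$$\tilde I(\delta^{1/4}/2)\lessapprox q^{-(\eta-8c)/4}.\tag{5}$$

**Step 1: Gradients at good points.** Call $P\in(0,1/2)^2$ *good* if $V$ is differentiable at $P$ and
$$V(P+(s,s))\ge V(P)+(1+2\eta)s\qquad(0\le s\le1/4).$$
We claim that every limit of gradients at good points tending to the origin lies in $\mathcal C$.

Take a good $P$ with $\eta'=\eta-8V(P)>0$. Zoom into a largest box of type $P$, and regularize. For $a,b\le1/4$, the new family has
$$\tilde\mu(a,b)\lessapprox q^{V(P)-V(P+(a,b))}.$$
By (5) and the second bound in (2), Lemma 6 applies at scale $\delta^{1/4}$ with exponent $\eta'$. It gives $\tilde I(\delta^\theta)\lessapprox q^{-\eta'\theta}$ for $0<\theta\le1/4$.

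Now give this family the scale $\delta^\theta$. By differentiability, it is $\nabla V(P)$-spread up to a factor $(q^\theta)^\tau$, where $\tau\to0$ as $\theta\to0$. Also, $\eta'\to\eta$ as $P\to0$. A diagonal choice proves the claim.

**Step 2: Two incomparable, nearly tight types.** We show that, for $0\le\vartheta\le\eta/2$,
$$\limsup_{t\downarrow0}\frac{U(tu_\vartheta)}t\le\frac{2\chi(\vartheta)}\eta.\tag{6}$$
Fix $\gamma>0$. By Step 1, all good points in some neighborhood of the origin satisfy $\langle\nabla U,u_\vartheta\rangle\le\chi(\vartheta)+\gamma$.

By the theorems of Rademacher and Fubini, there are arbitrarily small $P_0\in(0,1)^2$ such that $V$ is differentiable at $P_0+tu_\vartheta$ for almost every $t\in[0,1/2]$. Set
$$g(t)=U(P_0+tu_\vartheta),\qquad\bar g(t)=\min_{t\le t'\le1/2}\big[g(t')+\eta(t'-t)\big].$$
The function $\bar g$ is Lipschitz. Its derivative is $-\eta$ where $\bar g<g$, and equals $g'$ almost everywhere on $\{\bar g=g\}$.

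Suppose $\bar g(t)=g(t)$ with $t$ small, and put $P=P_0+tu_\vartheta$. For $0\le s\le1/4$,
$$U(P+(s,s))\ge U(P+su_\vartheta)-2\vartheta s\ge U(P)-2\eta s.$$
Since $\alpha+\beta\ge1+4\eta$, almost every such $P$ is good. Consequently $\bar g(t)\le g(0)+(\chi(\vartheta)+\gamma)t$ for all $t$ below a threshold independent of $P_0$. As $g$ is nonnegative and 2-Lipschitz, $g\le(2/\eta)\bar g$. Letting $P_0\to0$ and then $\gamma\to0$ proves (6).

Fix $\tau\in(0,1)$. By (4), and by (6) for $0$ and for a small $\vartheta>0$, we can choose $0<t\le\eta/48$ and $h=\vartheta t$ such that
$$P_1=(t,t),\qquad P_2=(t+h,t-h),\qquad U(P_1)+U(P_2)\le\tau h.$$

**Step 3: Uncrossing the two covers.** Regularity gives, for $k=1,2$, a cover by $\lessapprox q^{V(P_k)}$ boxes of type $P_k$ with a common shape $M_k$. Multiplying a shape on the right by an orthogonal matrix does not change its boxes. By the singular value decomposition of $M_1^{-1}M_2$, we may thus assume $M_2=M_1\Sigma$ with $\Sigma$ positive diagonal. Taking minima and maxima along the diagonal, define
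$$E=\min(\Sigma,1)^{-1},\qquad M_\wedge=2M_1E^{-1},\qquad M_\vee=M_1\max(\Sigma,1).$$
Clearly $E$ and $M_\vee$ are shapes. So is $M_\wedge$, because each row of $2M_\wedge^{-1}$ is the corresponding row of $M_1^{-1}$ or of $M_2^{-1}$. Also $\det E\ge1/\det\Sigma=\delta^{-h}$.

Let $\ell_\wedge$ and $\ell_\vee$ be the values of $\ell$ at the types of $(\delta^t,M_\wedge)$ and $(\delta^{t+h},M_\vee)$. Since $\det M_\wedge\det M_\vee=2^r\det M_1\det M_2$, both types lie in $[0,1]^2$, and
$$\ell_\wedge+\ell_\vee=\ell(P_1)+\ell(P_2)+o(1),\qquad\ell_\wedge\le2t+o(1).$$

Partition the indices by cubes of side $1/(fr)$ in the coordinates $(\delta^{-t}x_i,W_iM_\wedge)$. Each part lies in a $(\delta^t,M_\wedge)$-box. Each box of either cover has bounded diameter in these coordinates, so it meets $f^{O(f)}$ parts. We obtain two refinements $\mathcal P_1,\mathcal P_2$ of this partition, where $\mathcal P_k$ has $\lessapprox q^{V(P_k)}$ cells, each inside a box of the $k$-th cover. By averaging, some part $Q$ contains $N_k$ cells of $\mathcal P_k$, with
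$$N_k\lessapprox q^{V(P_k)}|Q|/n\qquad(k=1,2).$$

Each column of $M_\vee$ is the corresponding column of $M_1$ or of $M_2$. Hence a cell of $\mathcal P_1$ and a cell of $\mathcal P_2$ intersect within a constant enlargement of a $(\delta^{t+h},M_\vee)$-box, and share $\lessapprox q^{-\ell_\vee}n$ indices. Using also $|Q|\lessapprox q^{-\ell_\wedge}n$, we get
$$|Q|\lessapprox N_1N_2q^{-\ell_\vee}n\lessapprox q^{\tau h+\ell_\wedge}|Q|^2/n\lessapprox q^{\tau h}|Q|.$$
This chain and the bound on $N_1$ give
$$|Q|\gtrapprox q^{-\ell_\wedge-\tau h}n,\qquad q^{-\ell_\vee}n\lessapprox\frac{q^{\tau h}|Q|}{N_1N_2},\qquad q^{-\ell(P_1)}n\lessapprox\frac{q^{\tau h}|Q|}{N_1}.\tag{7}$$

Zoom into $Q$. By the first bound in (7), $\tilde\mu(a,b)\lessapprox q^{\tau h-\ell(a,b)}$ on $[0,1/4]^2$, and (5) holds with $c=3t\le\eta/16$. The first bound in (2) and Lemma 6 at scale $\delta^{1/4}$ yield
$$\tilde I(\delta^\theta)\lessapprox q^{2\tau h-\eta\theta/2}\qquad(0\le\theta\le1/4).$$

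Give the zoomed family the scale $\delta^h$, and make a diagonal choice as $\tau\to0$. After renaming, we have a family with a positive diagonal shape $E$, $\det E\ge1/\delta$, and partitions $\mathcal P_1,\mathcal P_2$ into at most $N_1,N_2$ cells, such that:

- **(a)** $I(\delta^\theta)\lessapprox q^{-\eta\theta/2}$ for $\theta\in[0,1]$.
- **(b)** A cell of $\mathcal P_1$ and a cell of $\mathcal P_2$ share $\lessapprox n/(N_1N_2)$ indices.
- **(c)** Within a cell of $\mathcal P_1$, $\|(W_i-W_j)E\|\le4$. Within a cell of $\mathcal P_2$, $\|x_i-x_j\|\le2\delta$.
- **(d)** If $(\rho,M)$ has type $(a,b)\in[0,1]^2$, every $(\rho,EM)$-box has $\lessapprox q^{-\ell(a,b)}n/N_1$ indices.

Here (b) is the second bound in (7). Properties (c) and (d) use $M_\wedge E=2M_1$, and (d) also uses the third bound in (7).

**Step 4: Reducing the rank.** Write $E=\operatorname{diag}(\delta^{-e_l})$. Pass to a subsequence on which every $e_l$ converges in $[0,\infty]$, and let $J=\{l:e_l\to0\}$. Since $\sum_le_l\ge1$, we have $|J|<r$. Fix $\theta\in(0,1)$ smaller than every nonzero limit.

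Call $j$ a *partner* of $i$ if $j\le i$ and $\|z_{ij}\|\le\delta^\theta$. Call $i$ *rich* if it has at least $q^{-\eta\theta/4}n$ partners. By (a), only $o(n)$ indices are rich. Discard them. Also discard the first $\lfloor n/(2N_2)\rfloor$ indices of each cell of $\mathcal P_2$, or the whole cell if it is smaller. Eventually at least $n/3$ indices remain.

Some cell of $\mathcal P_1$ retains at least $n/(3N_1)$ indices. Let $W_0$ be the matrix of one of them. By pigeonholing, they contain a set $Y$ with $|Y|\gtrapprox n/N_1$ on which $\|(x_j-x_i)W_0\|\le\delta$.

For $i\in Y$, let $W_i'$ consist of the columns of $\frac14(W_i-W_0)E$ indexed by $J$. By (c), $(x_i,W_i')_{i\in Y}$ is a family of rank $|J|$. If $J\neq\emptyset$, each of its $(\rho,M')$-boxes lies in a constant enlargement of a $(\rho,E(M'\oplus\mathrm{Id}))$-box. So by (d) it is $(\alpha,\beta)$-spread.

By induction, some $i\in Y$ has $\gtrapprox|Y|$ indices $j\le i$ in $Y$ with $\|(x_j-x_i)W_i'\|\le\delta$. By (b), these indices meet $\gtrapprox N_2$ cells of $\mathcal P_2$. Each such $j$ survived the discarding, so its cell originally contained at least $n/(2N_2)$ indices $j'\le j$. By (c), each of those satisfies
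$$\|z_{ij'}\|\le2\delta+\|z_{ij}\|\le2\delta+\delta+4\delta+8\max_{l\notin J}\delta^{e_l}\le\delta^\theta$$
in all late terms. Thus $i$ has $\gtrapprox n$ partners and is rich, a contradiction. □

### A.5 Analysis of isolated sequences

For a square matrix $\Lambda$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, define
$$\Psi(\Lambda)=\prod_l\max(1,\sigma_l)^{2^{-l}}.$$

**Lemma 8.** *Let $\Lambda$ and $M$ be $p\times p$ shapes.*

*(a) If $\rho\le1$ and $\rho M^{-1}\Lambda$ is a shape, then $\Psi(\rho M^{-1}\Lambda)\le\rho^{1-2^{-p}}|\det M|^{-2^{-p}}\Psi(\Lambda)$.*

*(b) If $R=\|\lambda\|\ge1$ and $\|\Lambda^{-1}\lambda\|\le1$, then $\Psi(\Lambda/R)\,\Psi(M_\lambda^{-1}\Lambda)\le2R^{-1}\Psi(\Lambda)^2$.*

PROOF. (a) Multiplication by $M^{-1}$ increases no singular value and divides their product by $|\det M|$. The weights $2^{-l}$ are at least $2^{-p}$ and sum to $1-2^{-p}$.

(b) Let $s_l$ and $s_l'$ be the base-two logarithms of the singular values of $\Lambda$ and $\Lambda'=M_\lambda^{-1}\Lambda$. Put $t=\log_2R$, so that $t\le s_1$. The matrix $\Lambda^{\mathsf T}\Lambda-\Lambda'^{\mathsf T}\Lambda'$ is positive semidefinite of rank at most one. Interlacing gives $s_1\ge s_1'\ge s_2\ge\cdots\ge s_p\ge s_p'$. Moreover $s_p'\ge-1$, because $\|\Lambda^{-1}M_\lambda\|\le\|\Lambda^{-1}\|+\|\Lambda^{-1}\lambda\|\le2$.

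Let $T_l=\sum_{i\ge l}(s_i-s_i')$. Then $T_1=t$ and $T_l\le\min(t,s_l)+1$. We have
$$\log_2\frac{\Psi(\Lambda)}{\Psi(\Lambda/R)}=\frac t2+\sum_{l=2}^p2^{-l}\min(t,s_l),$$
and, by summation by parts,
$$\log_2\frac{\Psi(\Lambda)}{\Psi(\Lambda')}\ge\sum_{l=1}^p2^{-l}(s_l-s_l')-2^{-p}=\frac t2-\sum_{l=2}^p2^{-l}T_l-2^{-p}.$$
The sum of these is at least $t-1$. □

PROOF OF THEOREM 3. If the theorem fails, there are a fixed $\kappa\in(0,1]$ and $\varepsilon$-isolated sequences with $f\to\infty$, $f=\varepsilon^{-o(1)}$ and
$$n\ge\varepsilon^{-(1+2\kappa)(1-2^{-r})f}.$$
Their points are $\varepsilon$-separated, so $n\le(3/\varepsilon)^f$. They therefore form a family at scale $\varepsilon$.

**Choosing a box.** To a $(\rho,M)$-box $Y$, attach $\Lambda=(\rho/\varepsilon)M^{-1}$. Choose a box that maximizes $|Y|/\Psi(\Lambda)^{(1+\kappa)f}$ up to a factor two. Comparison with the whole sequence gives
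$$|Y|\ge\tfrac12\varepsilon^{-\kappa f/2}\Psi(\Lambda)^{(1+\kappa)f}.\tag{8}$$
Zoom into $Y$ with tolerance $\varepsilon$. By (1), $\|\tilde z_{ij}\Lambda\|>3/4$ for $j<i$. Multiplying $M$ and then $\Lambda$ on the right by orthogonal matrices, we may take $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ with nonincreasing positive entries.

The points $\tilde x_i$ are $3/(4\sigma_1)$-separated, so there are at most $(1+3\sigma_1)^f$ of them. With (8), this gives $\varepsilon^{-\kappa/3}\le\sigma_1\le1/\varepsilon$ in all late terms. We now use the scale $\delta=1/\sigma_1$, which leaves the meaning of $\lessapprox$ unchanged.

**Dropping negligible columns.** Along a subsequence, there are $p\ge1$ and a fixed $\theta\in(0,1/2]$ such that $\sigma_p\ge\delta^{-2\theta}$ and $\sigma_*:=\max(1,\sigma_{p+1},\dots,\sigma_r)=\delta^{-o(1)}$. Pass to a dense subset on which the $\tilde x_i$ have diameter at most $1/(4\sigma_*)$. The last $r-p$ coordinates of $\tilde z_{ij}\Lambda$ then have norm at most $1/4$.

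Keep only the first $p$ columns, and put $\Lambda_p=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. In the resulting family $Z$, only the pairs $j=i$ satisfy $\|z_{ij}\Lambda_p\|\le1/2$. By (8) and $\Psi(\Lambda)\ge\sigma_1^{1/2}$,
$$\nu\{\|z\Lambda_p\|\le1/2\}=1/|Z|\lessapprox q^{-1/2}.\tag{9}$$

A $(\rho',M')$-box of $Z$ is covered by $\lessapprox1$ boxes of the zoomed rank-$r$ configuration with parameters $(\rho',M'\oplus\mathrm{Id})$. The dropped singular values contribute at most a factor $\sigma_*$ to $\Psi$. By the choice of $Y$, the fraction of $Z$ in such a box is therefore
$$\lessapprox\left(\frac{\Psi(\rho'M'^{-1}\Lambda_p)}{\Psi(\Lambda_p)}\right)^{(1+\kappa)f}.\tag{10}$$

**The contradiction.** Let $\|\lambda\|\ge1$ and $\|\Lambda_p^{-1}\lambda\|\le1$. Apply (10) to $(1/\|\lambda\|,\mathrm{Id})$ and to $(1,M_\lambda)$. Lemma 8(b) gives $\pi(\lambda)\lessapprox\|\lambda\|^{-(1+\kappa)f}$. Together with (9), Lemma 6 with $\eta=\kappa/2$ yields
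$$I(\delta^\theta)\lessapprox q^{-\kappa\theta/2}.$$

On the other hand, if $(\rho',M')$ has type in $[0,\theta]^2$, all singular values of $\rho'M'^{-1}\Lambda_p$ are at least $\delta^{2\theta}\sigma_p\ge1$. By (10) and Lemma 8(a), the family $Z$ at scale $\delta^\theta$ is $(\alpha,\beta)$-spread with
$$\alpha=(1+\kappa)(1-2^{-p}),\qquad\beta=(1+\kappa)2^{-p}.$$
Since $\alpha+\beta=1+\kappa>1$, Theorem 7 gives $I(\delta^\theta)\gtrapprox1$. The two estimates are incompatible. □
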